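\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\T{\mathsf{T}}
\def\cG{\mathcal{G}}
\def\Gc{\mathcal{G}_{\mathrm{cvx}}}
\def\Err{\mathrm{Err}}
\newcommand{\n}[1]{\|#1\|_2}

\title{Curl and Convexity in Gradient Equilibrium: \\ Minimax Rates and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does it matter that the gradients in \emph{gradient equilibrium} are gradients?
Existing theory treats them as arbitrary vector fields, and drives their average
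to zero at the rate $T^{-1/2}$ when the fields are restorative with zero
curvature. We show that it does matter, but that only a randomized algorithm can
benefit. For smooth restorative losses in any dimension $d \geq 2$, the minimax
rate is $T^{-3/4}$, and it is attained by randomly rescaling the iterates of
gradient descent. Deterministic algorithms cannot improve on $T^{-1/2}$. For
fields with relative curl at most $\kappa \leq 1$, the minimax rate is
$T^{-3/4} + \sqrt{\kappa/T}$, so the slow term is entirely due to curl. For
convex losses the rate is $1/T$, with no need for randomization or strong
convexity. We give the corresponding rates for every H\"older exponent, with
upper and lower bounds that match up to universal constants. We also find the
exact minimax mean squared error for smooth losses that are only bounded below.
\end{abstract}

\tableofcontents

\section{Introduction}

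Many goals in sequential prediction, including unbiasedness and coverage, amount
to asking that the gradients of a sequence of losses average out to zero along
the iterates. Angelopoulos, Jordan, and Tibshirani \cite{AJT25} named this
property \emph{gradient equilibrium}. They showed that online gradient descent
(GD) attains it for Lipschitz losses that are \emph{restorative}, meaning that
far from the origin the negative gradient never points outward. In two or more
dimensions the iterates can spiral, and the average gradient then vanishes only
at the rate $T^{-1/2}$. Faster rates were obtained by assuming an additional
inward pull, called curvature.

As those authors point out, their analysis applies equally to vector fields that
do not come from any loss, and later work takes a class of vector fields as the
definition of the problem \cite{LHJT26}. This leaves a basic question, which to
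our knowledge has not been asked: is equilibrium any easier to reach when the
fields really are gradients? There is reason to think so, since a field that
circles the origin at constant speed is not a gradient. There is also reason to
doubt it, since the loss changes at every round and is evaluated at just one
point.

We answer the question by computing minimax rates. The rest of this section
states them and explains them through two examples. Section \ref{sec:random}
gives the optimal algorithm, Section \ref{sec:convex} treats convex losses, and
Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:below} drops
the restorative condition, and Section \ref{sec:discussion} concludes.

\subsection{Minimax gradient equilibrium}

Fix a dimension $d \geq 2$, a horizon $h > 0$, and smoothness parameters
$\beta > 0$ and $\nu \in (0,1]$. We consider fields $g : \R^d \to \R^d$ that
satisfy
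\begin{alignat}{2}
\label{eq:rest}
g(\theta)^\T \theta &\geq 0, \quad &&\text{for all $\n{\theta} \geq h$}, \\
\label{eq:holder}
\n{g(\theta) - g(\theta')} &\leq \beta \n{\theta - \theta'}^\nu, \quad
&&\text{for all $\theta,\theta'$}.
\end{alignat}
Condition \eqref{eq:rest} is the restorative condition of \cite{AJT25} with zero
curvature. The main case of \eqref{eq:holder} is $\nu = 1$, which for
$g = \nabla \ell$ says that $\ell$ is $\beta$-smooth. We write $L = \beta h^\nu$
for the natural scale of such a field.

\begin{definition}
For $\kappa \in [0,\infty)$, a field $g$ has \emph{relative curl} at most
$\kappa$ provided that
\begin{equation}
\label{eq:curl}
\bigg| \oint_{\partial Q} g(\theta)^\T d\theta \bigg| \leq
\frac{\kappa L}{h} \, \mathrm{area}(Q), \quad
\text{for every planar convex polygon $Q \subseteq \R^d$}.
\end{equation}
The class $\cG_\kappa$ consists of the fields satisfying
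\eqref{eq:rest}--\eqref{eq:curl}, and $\cG_\infty$ of those satisfying
\eqref{eq:rest} and \eqref{eq:holder}.
\end{definition}

For continuously differentiable $g$, Stokes' theorem shows that \eqref{eq:curl}
holds when the Jacobian satisfies
$\|Dg - Dg^\T\|_{\mathrm{op}} \leq \kappa L/h$. The class $\cG_0$ consists of
exactly those members of $\cG_\infty$ that are gradients. We write
$\Gc \subseteq \cG_0$ for the gradients of convex losses.

At each round $t = 1,2,3,\dots$, an algorithm picks $\theta_t \in \R^d$ while an
adversary picks $g_t$ from a class $\cG$. Each may use the past and fresh
randomness, but neither sees the other's current choice. The algorithm then
observes $g_t(\theta_t)$. Define
\[
S_t = \sum_{j=1}^t g_j(\theta_j), \qquad
\Err_T(\cG) = \inf_{\text{algorithm}} \; \sup_{\text{adversary}} \;
\frac{1}{T} \, \E \max_{t \leq T} \n{S_t},
\]
and let $\Err_T^{\det}(\cG)$ be the same quantity with the infimum restricted to
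deterministic algorithms. Gradient equilibrium is the statement $S_T/T \to 0$.
Our main result follows. Its proof is assembled in Appendix \ref{app:main}.

\begin{proposition}
\label{prop:main}
For all $T \geq 1$, $d \geq 2$, $\nu \in (0,1]$, and $\kappa \in [0,\infty]$,
the following hold, where $\Theta(\cdot)$ hides only universal constants.
\begin{enumerate}[label=(\alph*)]
\item For randomized algorithms,
\begin{equation}
\label{eq:main}
\Err_T(\cG_\kappa) = \Theta\bigg( L \, T^{-\frac{1+2\nu}{2+2\nu}} +
L \sqrt{\frac{\min\{\kappa,1\}}{T}} \bigg).
\end{equation}
\item For deterministic algorithms,
$\Err_T^{\det}(\cG_\kappa) = \Theta(L \, T^{-1/2})$, whatever the value of
$\kappa$.
\item For convex losses, $\Err_T(\Gc)$ and $\Err_T^{\det}(\Gc)$ are both
$\Theta(L \, T^{-(1+\nu)/2})$.
\end{enumerate}
The same rates hold with $\n{S_T}$ in place of $\max_{t \leq T} \n{S_t}$.
\end{proposition}

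Table \ref{tab:rates} displays the case $\nu = 1$. As $\nu \to 0$ all of the
exponents tend to $1/2$, the one obtained in \cite{AJT25} without smoothness.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
Restorative fields & Deterministic & Randomized \\
\midrule
Arbitrary & $T^{-1/2}$ & $T^{-1/2}$ \\
Relative curl at most $\kappa \leq 1$ & $T^{-1/2}$ & $T^{-3/4} + \sqrt{\kappa/T}$ \\
Gradients & $T^{-1/2}$ & $T^{-3/4}$ \\
Gradients of convex losses & $T^{-1}$ & $T^{-1}$ \\
\bottomrule
\end{tabular}
\caption{\it Minimax rates for $\beta$-Lipschitz fields, in units of $\beta h$.}
\label{tab:rates}
\end{table}

\subsection{Two illustrative examples}

The following informal examples show where the exponent $3/4$ comes from, and
why it takes randomness. Take $\nu = \beta = h = 1$. Recall that GD,
$\theta_{t+1} = \theta_t - \eta g_t(\theta_t)$, started at zero, has
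$S_T = -\theta_{T+1}/\eta$.

\paragraph{Example 1: spirals.}
Suppose that beyond the horizon $g_t(\theta)$ is orthogonal to $\theta$. Each GD
step taken there increases $\n{\theta_t}^2$ by $\eta^2 \n{g_t(\theta_t)}^2$. A
field of unit length gives growth of order $T^{1/2}$, which is the spiral of
\cite{AJT25}. If the field is a gradient, however, then its loss is constant
along rays, so the gradient decays like $1/\n{\theta}$. It is now
$\n{\theta_t}^4$ that has bounded increments, and growth slows to order
$T^{1/4}$.

\paragraph{Example 2: ripples.}
Consider a loss that is zero up to radius $z$, and then climbs, across a shell
of unit width, to a plateau that is constant along rays and rippled in the
angular direction. Just outside the shell, the gradient is orthogonal to
$\theta$ and of constant size, however large $z$ is. An adversary who can
predict $\n{\theta_t}$ can put the shell just inside it, and so imitate the fast
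spiral using gradients.

The shell itself pulls inward. Suppose the algorithm plays in the direction
$-S_{t-1}$ at a random radius of order $R$. It lands in a shell placed at that
scale with probability of order $1/R$, and $\n{S_t}^2$ then drops by an amount
of order $\n{S_{t-1}}$. When $R$ is a small multiple of $\n{S_{t-1}}$, this
outweighs what the ripple adds, and the adversary is left with the slow spiral.
Our upper bound shows that this accounting holds for every loss:
\begin{quote}\it
A gradient field can push sideways far from the origin only if it pulls inward
somewhere along the way.
\end{quote}

\subsection{Related work}

\subsubsection{Historical roots}

Controlling a sum of vectors by making each increment point against the current
sum is Blackwell's idea \cite{Bla56}, and yields the rate $T^{-1/2}$. To go
faster we need the inward component to pay for the squared length of the
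increment. The source of this payment is the classical fact that a nonnegative
smooth function bounds its own squared derivative \cite{Gla63}, known in
learning theory as self-bounding \cite{SST10}. Lemma \ref{lem:ray} adapts that
argument to the rise of a loss along a ray, and Lemma \ref{lem:avg} combines it
with a weighted estimate in the style of Hardy's inequality. Treating H\"older
smoothness as ordinary smoothness plus an additive error is standard in convex
optimization \cite{Nes15}.

\subsubsection{Recent developments}

The closest work is \cite{AJT25}, which proves the rate $T^{-1/2}$ for GD under
zero curvature, shows it is tight for GD, and obtains $1/T$ under positive or
quadratic curvature. Lee, Haghtalab, Jordan, and Tibshirani \cite{LHJT26} show
that gradient equilibrium is algorithmically equivalent to Blackwell
approachability. The upper bound in Proposition \ref{prop:main}(b) is their
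instance of Blackwell's algorithm. Romano, Zaffran, and Tibshirani \cite{RZT26}
extend the bounds of \cite{AJT25} to momentum methods. All of these algorithms
are deterministic, and their worst-case guarantee under zero curvature is
$T^{-1/2}$. Constrained problems are studied in \cite{DGT25, ZZP26}; like the
lazy method of \cite{DGT25}, ours updates a hidden sequence and plays a
transformation of it. Circulation also appears in \cite{SFJ26}, where it
concerns the deviations against which regret is measured.

Two ideas come from nonconvex optimization. The first is to evaluate a gradient
at a random point of a segment or ray, so that its expectation records a change
in function value \cite{CMO23, ZC24}. Section \ref{sec:below} is a direct
application of the exponential scaling identity of Zhang and Cutkosky
\cite{ZC24}. The second is the slow growth in Example 1, which is familiar from
the study of scale-invariant networks \cite{ALL19}. Proposition \ref{prop:main}
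shows that this special growth rate is minimax over all smooth restorative
losses.

\section{Random rescaling}
\label{sec:random}

Replacing $g(\theta)$ by $g(h\theta)/L$ reduces everything to the case
$\beta = h = L = 1$, and leaves $\kappa$ unchanged. We use this normalization in
all lemmas and in the proofs of Propositions \ref{prop:main}--\ref{prop:lower}.
We write $\alpha = \nu/(1+\nu) \in (0,1/2]$, and use $c,C > 0$ for universal
constants whose values may change.

If $g \in \cG_\infty$ and $g(0) \neq 0$, then at $x = -g(0)/\n{g(0)}$ we have
$0 \leq g(x)^\T x \leq 1 - \n{g(0)}$. Hence in all cases $\n{g(0)} \leq 1$, and
\begin{equation}
\label{eq:growth}
\n{g(\theta)} \leq 1 + \n{\theta}^\nu, \quad \text{for all $\theta$}.
\end{equation}

\subsection{Curvature along a ray}

Given a unit vector $u$, split the field into radial and tangential parts,
\[
g(ru) = a(r) u + b(r), \quad \text{where $b(r)^\T u = 0$}.
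\]
The restorative condition says that $a(r) \geq 0$ for $r \geq 1$. Our first
lemma says that $b(r)$ must decay like $1/r$, except to the extent that radial
pull or curl pays for the difference.

\begin{lemma}
\label{lem:ray}
Let $g \in \cG_\kappa$ with $\kappa < \infty$. For all $1 \leq s \leq r$,
\[
\Big\| b(r) - \frac{s}{r} \, b(s) \Big\|_2 \leq
3 \bigg( \int_s^r a(x) \, dx \bigg)^{\alpha} + \frac{\kappa r}{2}.
\]
\end{lemma}

\begin{proof}
Assume $s < r$, and write $A = \int_s^r a(x)\,dx$. Take $\delta > 0$ and a unit
vector $v \perp u$, and set $u' = u + (\delta/r) v$. Integrate $g$ around the
trapezoid with vertices $su, ru, ru', su'$, whose area is at most $\delta r/2$.
The first side contributes $A$. By \eqref{eq:holder}, the second contributes at
most $\delta \, b(r)^\T v + \delta^{1+\nu}$, and the fourth at most
$-(\delta s/r) \, b(s)^\T v + \delta^{1+\nu}$. The third runs radially inward and
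stays beyond the horizon, so it contributes at most zero. By \eqref{eq:curl} the
total is at least $-\kappa \delta r/2$, and thus
\[
-\Big( b(r) - \frac{s}{r} \, b(s) \Big)^\T v \leq
\frac{A}{\delta} + 2\delta^\nu + \frac{\kappa r}{2}.
\]
Maximize over $v$, and take $\delta = A^{1/(1+\nu)}$, or $\delta \to 0$ if
$A = 0$.
\end{proof}

\subsection{Curvature on average}

The quadratic curvature condition of \cite{AJT25} asks that the radial part of
the field dominate its squared norm at every point beyond the horizon. Ripples
violate this. The next lemma shows that an approximate version holds at a random
radius. Its proof is given in Appendix \ref{app:avg}.

\begin{lemma}
\label{lem:avg}
Let $g \in \cG_\kappa$ with $\kappa < \infty$, let $R \geq 1$, and let
$\rho = \max\{1, R \, U^{2/5}\}$, where $U$ is uniform on $[0,1]$. For every
unit vector $u$,
\begin{equation}
\label{eq:avg}
\E \n{g(\rho u)}^2 \leq 1000 \Big( R^{1/\nu} \, \E\big[g(\rho u)^\T u\big] +
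R^{-2} + \kappa^2 R^2 \Big).
\end{equation}
\end{lemma}

The three terms account for ripples, slow spirals, and curl, respectively.

\begin{remark}
The law of $\rho$ matters. If its density is proportional to $r^\gamma$, then we
need $\gamma > 1$ to get $\E \rho^{-2} = O(R^{-2})$, which rules out the uniform
and exponential scalings of \cite{CMO23, ZC24}. Our proof also needs
$\gamma < 2$, so that shells near the origin are visited often enough. The power
$2/5$ corresponds to $\gamma = 3/2$.
\end{remark}

\subsection{Randomly rescaled gradient descent}

Algorithm \ref{alg:main} applies constant-step gradient updates to a hidden
sequence $w_t$, and plays a random point on the ray through $w_t$. When
$\nu = 1$ and $h \leq \n{w_t} \leq h t^{1/4}$, it plays $U_t^{2/5} w_t$, moved
out to the horizon if it falls inside. If $w_t$ grows faster than this, as it
can in the presence of curl, then the algorithm retreats toward the horizon. It
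needs to know neither $\kappa$ nor $T$.

\begin{algorithm}[H]
\caption{Randomly rescaled gradient descent}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Horizon $h$; smoothness parameters $\beta,\nu$
\STATE Initialize $w_1 = 0$ and set $\eta = h/(2000 L)$
\FOR{$t = 1,2,3,\dots$}
\STATE Set $y_t = \n{w_t}/h$, $\; u_t = w_t/\n{w_t}$, and
$R_t = \max\{1, \min\{y_t^\nu, \sqrt{t}/y_t\}\}$ \\
(if $w_t = 0$, let $u_t$ be any unit vector and $R_t = 1$)
\STATE Draw $U_t$ uniformly from $[0,1]$ and play
$\theta_t = h \max\{1, R_t U_t^{2/5}\} \, u_t$
\STATE Update $w_{t+1} = w_t - \eta g_t(\theta_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis applies Lemma \ref{lem:avg} to the fourth power of $\n{S_t}$. It is
given in Appendix \ref{app:upper}.

\begin{proposition}
\label{prop:upper}
Consider Algorithm \ref{alg:main}, against any adversary.
\begin{enumerate}[label=(\alph*)]
\item If each $g_t \in \cG_\kappa$ with $\kappa < \infty$, then for all
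$T \geq 1$ and $x > 0$,
\begin{equation}
\label{eq:tail}
\P\Big( \max_{t \leq T} \n{S_t} \geq
x L \big( T^{\frac{1}{2+2\nu}} + \sqrt{\kappa T} \big) \Big) \leq \frac{C}{x^4}.
\end{equation}
\item If each $g_t \in \cG_\infty$, then on every run and for all $t$, we have
$\n{S_t} \leq C L \sqrt{t}$ and $\n{\theta_t} \leq h \, t^{\nu/(2+2\nu)}$.
\end{enumerate}
\end{proposition}

By part (b), the algorithm keeps a deterministic $O(T^{-1/2})$ guarantee, so
randomness is used only for the improvement. For smooth restorative losses,
applying \eqref{eq:tail} along powers of two with the Borel--Cantelli lemma
gives $\n{S_T}/T = O(T^{-3/4} \sqrt{\log T})$ almost surely.

\section{Convexity}
\label{sec:convex}

A convex loss cannot climb and then level off along a ray. The inward pull that
pays for a tangential gradient is therefore felt at the very point where that
gradient is evaluated, and no averaging is needed.

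\begin{lemma}
\label{lem:cvx}
If $g \in \Gc$, then $\n{g(\theta)} \leq 4 \, (g(\theta)^\T \theta)^\alpha$ for
all $\n{\theta} \geq 2$.
\end{lemma}

\begin{proof}
Write $g = \nabla \ell$, $\theta = ru$ with $r = \n{\theta}$, and
$g(\theta) = au + b$ with $b \perp u$. Let $A = g(\theta)^\T \theta = ar$. If
$b \neq 0$, set $z = \theta - \delta b/\n{b}$ for $\delta > 0$, so that
$\n{z} \geq 2$. Convexity, \eqref{eq:rest}, and \eqref{eq:holder}, in that
order, give
\[
\ell(\theta) - \frac{A}{2} - \frac{\delta \n{b}}{2} \leq \ell(z/2) \leq \ell(z)
\leq \ell(\theta) - \delta \n{b} + \delta^{1+\nu}.
\]
Thus $\n{b} \leq A/\delta + 2\delta^\nu$, and $\n{b} \leq 3A^\alpha$ as before.
Also, by \eqref{eq:growth} and $\nu(1-\alpha) = \alpha$, we have
$a = a^\alpha a^{1-\alpha} \leq (A/r)^\alpha (2r^\nu)^{1-\alpha} \leq 2A^\alpha$.
Hence $\n{g(\theta)}^2 \leq 13 A^{2\alpha}$.
\end{proof}

For $\nu = 1$, in the original units, the lemma reads
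\begin{equation}
\label{eq:quad}
g(\theta)^\T \theta \geq \frac{\n{g(\theta)}^2}{16 \beta}, \quad
\text{for all $\n{\theta} \geq 2h$}.
\end{equation}
That is, for a smooth convex loss, zero curvature implies quadratic curvature at
twice the horizon. The general criterion for quadratic curvature in Section 2.4
of \cite{AJT25} assumes restricted strong monotonicity, which is not needed
here. The consequence for ordinary GD is proved in Appendix \ref{app:cvx}.

\begin{proposition}
\label{prop:cvx}
If each $g_t \in \Gc$, then GD with $\theta_1 = 0$ and constant step size
$\eta = h \, T^{-(1-\nu)/2}/(8L)$ satisfies
\[
\max_{t \leq T} \n{S_t} \leq 24 L \, T^{(1-\nu)/2}.
\]
In particular, for $\nu = 1$ the step size is $1/(8\beta)$, and the average
gradient has norm at most $24 \beta h/T$ for all $T$.
\end{proposition}

\begin{remark}
For $\nu = 1$, Algorithm \ref{alg:main} run with $2h$ in place of $h$ attains
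the whole last column of Table \ref{tab:rates} at once. Only the convex case
needs checking. Normalize so that $2h = \beta = 1$, and write $s = \n{S_{t-1}}$,
$g = g_t(\theta_t)$, and $a = g^\T u_t$. If $s \geq 8$, then
$R_t \leq \max\{1, s/2000\}$ and \eqref{eq:quad} give
$\n{g}^2 \leq 16 R_t a \leq 2sa$, so $\n{S_t} \leq s$. If $s < 8$, then
$R_t = 1$ and $\n{S_t} \leq 10$. Hence $S_t$ remains bounded.
\end{remark}

\section{Lower bounds}
\label{sec:lower}

Our lower bounds for randomized algorithms all rest on one stopping argument.

\begin{lemma}
\label{lem:stop}
Let $\sigma, G > 0$ and $B \in (0,\infty]$. Suppose that always
$\n{g_t(\theta_t)} \leq G$, and that the conditional expectation of
$\n{S_t}^2 - \n{S_{t-1}}^2$ given the past is at least $\sigma^2$ whenever
$\n{S_{t-1}} < B$. Let $x = \min\{B, \sigma \sqrt{T}\}$, and let $\tau$ be the
first $t$ with $\n{S_t} \geq x$. Then
\[
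\E \n{S_{\tau \wedge T}} \geq \frac{x^2}{2(x+G)}.
\]
\end{lemma}

\begin{proof}
Let $Z = \n{S_{\tau \wedge T}}$. Summing increments gives
$\E Z^2 \geq \sigma^2 \E[\tau \wedge T] \geq x^2 \P(\tau > T)$. The definition
of $\tau$ gives $\E Z^2 \geq x^2 \P(\tau \leq T)$. Thus $\E Z^2 \geq x^2/2$, and
the claim follows because $Z \leq x+G$.
\end{proof}

For gradient fields, we need a random loss whose gradient has substantial
variance at every point, and a much smaller mean. A slow spiral supplies the
variance near the origin. Farther out, we renew it by placing a faint ripple at
a random position in each dyadic range of radii. This gives part (b) of the next
result, which is proved in Appendix \ref{app:lower}.

\begin{proposition}
\label{prop:lower}
Fix $T \geq 1$, and let $M_T = \max_{t \leq T} \n{S_t}$. The following hold with
fields bounded in norm by $L$, even if the algorithm observes all of $g_t$ after
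round $t$.
\begin{enumerate}[label=(\alph*)]
\item For every deterministic algorithm, some fixed sequence in $\cG_0$ gives
$\n{S_T} \geq cL\sqrt{T}$.
\item Some i.i.d.\ sequence in $\cG_0$ gives $\E M_T \geq cL \, T^{1/(2+2\nu)}$
for every algorithm.
\item For $\kappa \in [1/T, 1]$, some i.i.d.\ sequence in $\cG_\kappa$ gives
$\E M_T \geq cL\sqrt{\kappa T}$ for every algorithm.
\item Some adaptive adversary in $\Gc$ gives $\E M_T \geq cL \, T^{(1-\nu)/2}$
for every algorithm.
\end{enumerate}
\end{proposition}

\begin{remark}
\label{rem:extra}
The proof gives two further facts. First, smoothness beyond $\nu = 1$ does not
help: the $T^{-3/4}$ lower bound holds for losses whose derivatives of every
order are bounded independently of $T$. Second, an algorithm confined to
$\n{\theta_t} \leq Rh$, where $1 \leq R \leq \sqrt{T}$, has worst-case error at
least $cL/(R\sqrt{T})$ on $\cG_0$. So the radius in Proposition
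\ref{prop:upper}(b) is of the smallest order that permits the optimal rate.
\end{remark}

\section{Losses without a horizon}
\label{sec:below}

So far, gradient structure has improved the rate of convergence. It can also
replace the restorative condition altogether. Here the argument is short, and
the constant is exact. See Appendix \ref{app:below} for the proof.

\begin{proposition}
\label{prop:below}
Let $d \geq 2$ and $\Delta > 0$. Suppose the adversary may choose any losses
with $\beta$-Lipschitz gradients and
$\ell_t(0) - \inf_\theta \ell_t(\theta) \leq \Delta$.
\begin{enumerate}[label=(\alph*)]
\item The rule $\theta_t = -X_t S_{t-1}/\beta$, with $X_t$ i.i.d.\ standard
exponential, satisfies $\E \n{S_T/T}^2 \leq 2\beta\Delta/T$.
\item Some adversary using convex quadratic losses forces
$\E \n{S_T/T}^2 \geq 2\beta\Delta/T$ for every algorithm.
\item For every deterministic algorithm, some sequence gives
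$\n{S_T/T} = \sqrt{\beta\Delta/2}$ for all $T$.
\end{enumerate}
\end{proposition}

In this class, nonconvexity costs a randomized algorithm nothing, while it puts
gradient equilibrium out of reach for a deterministic one.

\section{Discussion}
\label{sec:discussion}

The rate $T^{-1/2}$ for smooth restorative fields has two separate causes: curl
in the fields, and predictability of the algorithm. Either one is enough to
force it. Removing both gives $T^{-3/4}$, and convexity gives $1/T$. The term
$\sqrt{\kappa/T}$ in \eqref{eq:main} says how close to a gradient a field must
be in order to benefit, which may be useful in games and control, where fields
need not come from a loss.

These results concern worst-case rates. We have not optimized the constants in
Algorithm \ref{alg:main}, and we make no claim about the loss it incurs. Two
questions remain open: whether \eqref{eq:main} can be attained without knowing
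$h$, $\beta$, and $\nu$, and whether the convex lower bound for $\nu < 1$ holds
against randomized algorithms when the losses are fixed in advance.

\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:main}}
\label{app:main}

For part (a), the upper bound follows by integrating \eqref{eq:tail} when
$\kappa \leq 1$, and from Proposition \ref{prop:upper}(b) when $\kappa > 1$. The
lower bound follows from Proposition \ref{prop:lower}(b) and (c), because the
classes $\cG_\kappa$ increase with $\kappa$, and the first term of
\eqref{eq:main} dominates when $\kappa < 1/T$.

For part (b), play $\theta_t = -S_{t-1}/\n{S_{t-1}}$, or any unit vector if
$S_{t-1} = 0$, as in \cite{Bla56, LHJT26}. By \eqref{eq:rest} and
\eqref{eq:growth}, $\n{S_t}^2 \leq \n{S_{t-1}}^2 + 4$, so
$\n{S_t} \leq 2\sqrt{t}$. The lower bound is Proposition \ref{prop:lower}(a).
Part (c) combines Propositions \ref{prop:cvx} and \ref{prop:lower}(d).

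It remains to replace the maximum by $\n{S_T}$ in the lower bounds. Proposition
\ref{prop:lower}(a) already has this form, and the other parts are proved
through Lemma \ref{lem:stop}. Every class contains the zero field, and an
adversary who plays it after time $\tau$ obtains $S_T = S_{\tau \wedge T}$.

\subsection{Proof of Lemma \ref{lem:avg}}
\label{app:avg}

Fix $r \in [1,R]$. Let $r_k = \max\{1, 2^{-k} r\}$ and
$A_k = \int_{r_{k+1}}^{r_k} a(s)\,ds$. All sums below are over those $k \geq 0$
with $r_k > 1$, for which $r_k = 2^{-k} r$. Telescoping $r_k b(r_k)$ gives
\[
b(r) = \frac{b(1)}{r} + \sum_k 2^{-k}
\Big( b(r_k) - \frac{r_{k+1}}{r_k} \, b(r_{k+1}) \Big).
\]
By \eqref{eq:growth} and Lemma \ref{lem:ray},
\[
\n{b(r)} \leq \frac{2}{r} + \kappa R + 3 \sum_k 2^{-k} A_k^\alpha.
\]
For any $A \geq 0$, we have
$A^\alpha \leq R^{-1} + R^{(1-\nu)/(2\nu)} A^{1/2}$. Indeed, the first term
suffices when $A \leq R^{-1/\alpha}$, and otherwise
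$A^{\alpha - 1/2} \leq R^{1/(2\alpha) - 1} = R^{(1-\nu)/(2\nu)}$. Using
$r \leq R$, we get
\begin{equation}
\label{eq:b}
\n{b(r)} \leq \frac{8}{r} + \kappa R +
3 R^{(1-\nu)/(2\nu)} \sum_k 2^{-k} A_k^{1/2}.
\end{equation}
Next, $2^{-k} \leq 2s/r$ for $s \in [r_{k+1}, r_k]$. By Cauchy--Schwarz and
$2^{3/2}/(1 - 2^{-1/2}) < 10$,
\[
\Big( \sum_k 2^{-k} A_k^{1/2} \Big)^2 \leq
\Big( \sum_k 2^{-k/2} \Big) \Big( \sum_k 2^{-3k/2} A_k \Big) \leq 10 J(r),
\quad \text{where} \;\; J(r) = \int_1^r \Big( \frac{s}{r} \Big)^{3/2} a(s) \, ds.
\]
Squaring \eqref{eq:b} therefore gives
$\n{b(r)}^2 \leq 192 r^{-2} + 3\kappa^2 R^2 + 270 R^{1/\nu - 1} J(r)$.

Now average over $r = \rho$. First,
$\E \rho^{-2} \leq R^{-2} \, \E U^{-4/5} = 5R^{-2}$. Second, $\rho$ has density
$p(r) = \frac{5}{2} r^{3/2} R^{-5/2}$ on $(1,R)$, and its remaining mass is at
$r = 1$, where $J$ vanishes. Since $p(r) (s/r)^{3/2} = p(s)$ and $a \geq 0$,
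exchanging the order of integration gives
\[
\E J(\rho) = \int_1^R (R-s) \, p(s) a(s) \, ds \leq R \, \E a(\rho).
\]
Thus
$\E \n{b(\rho)}^2 \leq 960 R^{-2} + 3\kappa^2 R^2 + 270 R^{1/\nu} \E a(\rho)$.
For the radial part, \eqref{eq:growth} gives
$a(\rho)^2 \leq 2R^\nu a(\rho) \leq 2R^{1/\nu} a(\rho)$. Adding the two bounds
proves \eqref{eq:avg}.

\subsection{Proof of Proposition \ref{prop:upper}}
\label{app:upper}

Let $K = 2000$. At round $t$, abbreviate $s = \n{S_{t-1}}$, $y = y_t = s/K$,
$R = R_t$, $g = g_t(\theta_t)$, and $a = g^\T u_t$. We have $a \geq 0$ because
$\n{\theta_t} \geq 1$. Since $S_{t-1} = -s u_t$,
\begin{equation}
\label{eq:second}
\n{S_t}^2 = s^2 - 2sa + \n{g}^2.
\end{equation}

\paragraph{Part (a).}
Square \eqref{eq:second}, and use
$(\n{g}^2 - 2sa)^2 \leq \n{g}^4 + 4s^2 \n{g}^2$, to get
\begin{equation}
\label{eq:fourth}
\n{S_t}^4 - s^4 \leq -4s^3 a + 6s^2 \n{g}^2 + \n{g}^4.
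\end{equation}
Let $\E_t$ denote expectation over $U_t$, given the past and the field $g_t$.
If $R = 1$, then $\n{g} \leq 2$, and the right-hand side of \eqref{eq:fourth} is
at most $24s^2 + 16$. If $R > 1$, then by construction $R^{1/\nu} \leq s/K$ and
$sR \leq K\sqrt{t}$. In particular $\n{g} \leq 2R^\nu \leq s$, and Lemma
\ref{lem:avg} gives
\begin{align*}
\E_t \n{S_t}^4 - s^4
&\leq -4s^3 \, \E_t a + 7s^2 \, \E_t \n{g}^2 \\
&\leq -\Big( 4 - \frac{7000}{K} \Big) s^3 \, \E_t a +
7000 \Big( \frac{s^2}{R^2} + K^2 \kappa^2 t \Big).
\end{align*}
The first term is nonpositive. Hence in both cases,
\begin{equation}
\label{eq:drift}
\E_t \n{S_t}^4 - s^4 \leq 7000 \Big( \frac{s^2}{R^2} + K^2 \kappa^2 t \Big) + 16.
\end{equation}
The definition of $R$ also gives
$s^2/R^2 \leq K^2 \max\{y^{2-2\nu}, \, y^4/t\}$. The second entry of the maximum
is the larger when $y^{2+2\nu} \geq t$. Otherwise, the first is at most
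$t^{(1-\nu)/(1+\nu)}$. Therefore
\[
\frac{s^2}{R^2} \leq \frac{s^4}{K^2 t} + K^2 \, t^{\frac{1-\nu}{1+\nu}}.
\]
Substitute this into \eqref{eq:drift}. Since $7000/K^2 \leq 1/3$ and
$1 + 1/(3t) \leq \sqrt{1 + 1/t}$,
\[
\E_t \n{S_t}^4 \leq \sqrt{\frac{t+1}{t}} \, \n{S_{t-1}}^4 + \gamma_t,
\quad \text{where} \;\;
\gamma_t = C \big( t^{\frac{1-\nu}{1+\nu}} + \kappa^2 t \big).
\]
It follows that
\[
Y_t = \frac{\n{S_t}^4}{\sqrt{t+1}} + \sum_{j=t+1}^T \frac{\gamma_j}{\sqrt{j+1}},
\quad t = 0,\dots,T,
\]
is a nonnegative supermartingale. As $\gamma_t$ is nondecreasing,
$Y_0 \leq 2\gamma_T \sqrt{T}$. The maximal inequality for nonnegative
supermartingales gives, for $z > 0$,
\[
\P\Big( \max_{t \leq T} \n{S_t} \geq z \Big) \leq \frac{\sqrt{T+1} \, Y_0}{z^4}
\leq \frac{3T\gamma_T}{z^4} \leq
\frac{C \big( T^{\frac{1}{2+2\nu}} + \sqrt{\kappa T} \big)^4}{z^4},
\]
which is \eqref{eq:tail}.

\paragraph{Part (b).}
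For all $y > 0$, $\min\{y^\nu, \sqrt{t}/y\} \leq t^{\nu/(2+2\nu)}$. This bounds
$R$, and hence $\n{\theta_t}$. If $s \geq K\sqrt{t}$, then $R = 1$ and
$\n{g} \leq 2$. If $s < K\sqrt{t}$, then we use $\n{g} \leq 2R \leq 2\sqrt{t}$.
By \eqref{eq:second}, $\n{S_t}^2 \leq \max\{s^2 + 4, \, (K^2+4)t\}$, and
induction gives $\n{S_t}^2 \leq (K^2+4)t$.

\subsection{Proof of Proposition \ref{prop:cvx}}
\label{app:cvx}

Write $g = g_t(\theta_t)$ and $A = g^\T \theta_t$. If $\n{\theta_t} < 2$, then
\eqref{eq:growth} gives $\n{\theta_{t+1}} \leq 2 + 3\eta \leq 19/8$. If
$\n{\theta_t} \geq 2$, then Lemma \ref{lem:cvx} gives
\[
\n{g}^2 \leq 16 A^{2\alpha} \leq 16 T^{-\nu} + 16 T^{(1-\nu)/2} A,
\]
where the second step follows by comparing $A$ with $T^{-(1+\nu)/2}$. In this
case, by the choice of $\eta$,
\[
\n{\theta_{t+1}}^2 - \n{\theta_t}^2 = \eta^2 \n{g}^2 - 2\eta A
\leq 16 \eta^2 T^{-\nu} = \frac{1}{4T}.
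\]
Thus $\n{\theta_{t+1}}^2 \leq (19/8)^2 + 1/4 < 9$ for all $t \leq T$, and
$\n{S_t} = \n{\theta_{t+1}}/\eta \leq 24 T^{(1-\nu)/2}$.

\subsection{Proof of Proposition \ref{prop:lower}}
\label{app:lower}

It is enough to construct fields that satisfy \eqref{eq:rest}, have supremum
norm and H\"older constant at most $C$, and have relative curl at most $C\kappa$.
Dividing them by a universal constant then puts them in the required class, and
changes only $c$. We will often use that a field bounded by $C\lambda^\nu$, with
Lipschitz constant $C\lambda^{\nu-1}$, is $\nu$-H\"older with constant $2C$.
This holds because $\lambda^\nu \min\{1, \delta/\lambda\} \leq \delta^\nu$ for
all $\delta,\lambda > 0$. In each use of Lemma \ref{lem:stop} we will have
$G \leq C$ and $x \geq c$, so that its conclusion is at least a universal
multiple of $x$.

\paragraph{Spirals.}
Write $r = \n{\theta}$, $\bar r = \max\{1,r\}$, and $u = \theta/r$. Fix a smooth
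nondecreasing function $N$ on $[0,\infty)$, equal to $1/2$ near zero, with
$N(r) = r$ for $r \geq 1$. For $i \in \{1,2\}$, let
$q_i(\theta) = e_i^\T \theta / N(r)$, where $e_i$ is the $i$th standard basis
vector. This function is smooth, and it is constant along rays for $r \geq 1$.
Hence
\begin{equation}
\label{eq:q_upper}
\nabla q_i(\theta)^\T \theta = 0 \;\; \text{for $r \geq 1$}, \qquad
\n{\nabla q_i} \leq C/\bar r, \qquad
\|\nabla^2 q_i\|_{\mathrm{op}} \leq C/\bar r^2.
\end{equation}
The tangential part of $\nabla q_i$ is $(e_i - u_i u)/N(r)$. As
$u_1^2 + u_2^2 \leq 1$ and $N(r) \leq \bar r$, we have everywhere (at the origin
by continuity)
\begin{equation}
\label{eq:q_lower}
\n{\nabla q_1}^2 + \n{\nabla q_2}^2 \geq 1/\bar r^2.
\end{equation}

\paragraph{Ripples.}
Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,0]$ and to
$1$ on $[1,\infty)$. For $i \in \{1,2\}$, a width $\lambda \in (0,1]$, a
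position $z \geq 1$, and a phase $\varphi$, define
\[
f_{z,\varphi}(\theta) = \lambda^{1+\nu} \chi(\xi) \, (1 + \sin \psi),
\quad \text{where} \;\;
\xi = \frac{r-z}{\lambda}, \;\; \psi = \frac{z \, q_i(\theta)}{\lambda} + \varphi.
\]
This is smooth and vanishes for $r \leq z$. For $r \geq z$,
\begin{equation}
\label{eq:ripple}
\nabla f_{z,\varphi} = \lambda^\nu \chi'(\xi) (1 + \sin\psi) \, u +
\lambda^\nu \chi(\xi) \, z \cos\psi \, \nabla q_i.
\end{equation}
The radial part is nonnegative, so \eqref{eq:rest} holds. The derivatives of
$\chi$ at $\xi$ vanish unless $z \leq r \leq z + \lambda$, in which case
$z/r \geq 1/2$. Moreover $\n{\nabla \xi} = 1/\lambda$,
$\n{\nabla \psi} \leq C/\lambda$, and $\|Du\|_{\mathrm{op}} = 1/r \leq 1/\lambda$.
By \eqref{eq:q_upper} and the product rule applied to \eqref{eq:ripple},
\begin{equation}
\label{eq:ripple_bounds}
\n{\nabla f_{z,\varphi}} \leq C \lambda^\nu \frac{z}{r}, \qquad
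\|\nabla^2 f_{z,\varphi}\|_{\mathrm{op}} \leq C \lambda^{\nu-1} \frac{z}{r},
\quad \text{for $r \geq z$}.
\end{equation}
For $r \geq z+1$, the gradient is simply
$\lambda^\nu z \cos\psi \, \nabla q_i$.

\paragraph{Part (a).}
We build the sequence round by round, computing $\theta_t$ from the earlier
losses. Let $r = \n{\theta_t}$, and use \eqref{eq:q_lower} to choose $i$ with
$\n{\nabla q_i(\theta_t)}^2 \geq 1/(2\bar r^2)$. If $r \leq 2$, take
$\ell_t = \pm q_i$. If $r > 2$, take $\ell_t = f_{r-1,\varphi}$ with
$\lambda = 1$, and choose $\varphi$ so that $\cos\psi = \pm 1$ at $\theta_t$;
then $g_t(\theta_t) = \pm (r-1) \nabla q_i(\theta_t)$. In either case
$\n{g_t(\theta_t)}^2 \geq 1/8$, and we can choose the sign so that
$S_{t-1}^\T g_t(\theta_t) \geq 0$. Thus $\n{S_T}^2 \geq T/8$.

\paragraph{Part (b).}
Set $\lambda = T^{-1/(2+2\nu)}$ and $R = \lambda^{-\nu} \geq 1$. Draw,
independently and uniformly, an index $i \in \{1,2\}$, a sign
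$\epsilon \in \{-1,1\}$, a number $V \in [1,2]$, and phases
$\varphi_k \in [0,2\pi]$. Let each $\ell_t$ be an independent copy of
\[
\ell = \epsilon q_i + \sum_{k=0}^\infty f_{z_k,\varphi_k},
\quad \text{where} \;\; z_k = 2^k R V.
\]
The sum is locally finite, and $\nabla \ell$ satisfies \eqref{eq:rest}. Since
$\sum_{k : z_k \leq r} z_k/r \leq 2$, the bounds \eqref{eq:ripple_bounds} show
that the sum of ripples has gradient at most $C\lambda^\nu$ and Hessian at most
$C\lambda^{\nu-1}$ in norm. Together with \eqref{eq:q_upper}, this shows that
$\nabla \ell$ is bounded and $\nu$-H\"older, with universal constants.

Fix any $\theta$. We first bound the mean of $\nabla \ell(\theta)$. Averaging
over the sign and phases removes everything except the terms
$\lambda^\nu \chi'(\xi) u$ in \eqref{eq:ripple}. The density of $z_k$ is at most
$1/(2^k R)$, and $\chi' \geq 0$ integrates to one, so
\begin{equation}
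\label{eq:mean}
\n{\E \nabla \ell(\theta)} =
\lambda^\nu \sum_{k=0}^\infty \E \chi'\Big( \frac{r - z_k}{\lambda} \Big)
\leq \frac{2\lambda^{1+\nu}}{R} = \frac{2\lambda}{R^2}.
\end{equation}

Next we bound the second moment. Given $i$ and $V$, the summands of
$\nabla \ell(\theta)$ are independent, so its conditional second moment is at
least the conditional variance of any one summand. If $r \leq 3R$, use the
summand $\epsilon \nabla q_i$; by \eqref{eq:q_lower}, averaging over $i$ gives
at least $1/(18R^2)$. If $r > 3R$, then $z_0 \leq r-1$, and we use the last
ripple with $z_k \leq r-1$. It has $z_k > (r-1)/2 \geq r/3$, and conditional
variance $\lambda^{2\nu} z_k^2 \n{\nabla q_i}^2/2$. Averaging over $i$ gives at
least $\lambda^{2\nu}/36$. In both cases,
\begin{equation}
\label{eq:var}
\E \n{\nabla \ell(\theta)}^2 \geq \frac{1}{36R^2}.
\end{equation}

As $\ell_t$ is independent of $\theta_t$ and the past, \eqref{eq:mean} and
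\eqref{eq:var} show that the expected increment of $\n{S_t}^2$ is at least
$(1/36 - 4\lambda \n{S_{t-1}})/R^2$. So Lemma \ref{lem:stop} applies with
$\sigma^2 = 1/(72R^2)$ and $B = 1/(288\lambda)$. The claim follows because
$1/\lambda = \sqrt{T}/R = T^{1/(2+2\nu)}$.

\paragraph{Part (c).}
With $i$ and $\epsilon$ as above, let each $g_t$ be an independent copy of
$g = \epsilon \, m \nabla q_i$, where $m(\theta) = \sqrt{1 + \kappa r^2}$. We
have $\sqrt{\kappa} \, \bar r \leq m \leq \sqrt{2} \, \bar r$ and
$\n{\nabla m} \leq \kappa r$. By \eqref{eq:q_upper}, $g$ satisfies
\eqref{eq:rest}, and is bounded and Lipschitz with universal constants. Since
$\nabla^2 q_i$ is symmetric,
\[
\|Dg - Dg^\T\|_{\mathrm{op}} \leq 2 \n{\nabla m} \n{\nabla q_i} \leq C\kappa.
\]
At every $\theta$, we have $\E g(\theta) = 0$, and
$\E \n{g(\theta)}^2 \geq \kappa/2$ by \eqref{eq:q_lower}. Apply Lemma
\ref{lem:stop} with $\sigma^2 = \kappa/2$ and $B = \infty$.

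\paragraph{Part (d).}
Set $\lambda = T^{-1/2}$. At round $t$, write $S_{t-1} = -su$, with $s \geq 0$
and $u$ a unit vector, and pick a unit vector $u^\perp$ orthogonal to $u$.
Define two unit vectors and two half-lines,
\[
v_\pm = \sqrt{1-\lambda^2} \, u \pm \lambda u^\perp, \qquad
D_\pm = \{ x v_\pm : x \geq 1 \}.
\]
The adversary chooses $(v,D)$ uniformly from the two pairs $(v_\pm, D_\pm)$, and
plays
\[
\ell_t(\theta) = \lambda^\nu H(\mathrm{dist}(\theta, D)),
\]
where $H(x) = x^2/(2\lambda)$ for $0 \leq x \leq \lambda$ and
$H(x) = x - \lambda/2$ for $x > \lambda$. This loss is convex, because $H$ is
convex and nondecreasing. Its gradient is
\[
g_t(\theta) = \lambda^\nu \, \Pi\big( \zeta(\theta)/\lambda \big),
\quad \text{where} \;\; \zeta(\theta) = \theta - \max\{1, v^\T \theta\} \, v,
\]
and $\Pi$ is projection onto the unit ball. The map $\zeta$ is the residual of
projection onto $D$, so it is $1$-Lipschitz, as is $\Pi$. Hence $g_t$ is bounded
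by $\lambda^\nu$ and is $\lambda^{\nu-1}$-Lipschitz. Further, $g_t(\theta)$ is a
positive multiple of $\zeta(\theta)$, and for $\n{\theta} \geq 1$,
\[
\zeta(\theta)^\T \theta = \n{\theta}^2 - (v^\T \theta) \max\{1, v^\T \theta\}
\geq 0.
\]
This verifies \eqref{eq:rest}.

For every $\theta$, we have $\zeta(\theta)^\T v \leq 0$. Since
$\n{u - v} \leq \sqrt{2} \, \lambda$, it follows that
$g_t(\theta)^\T u \leq \sqrt{2} \, \lambda^{1+\nu}$. Also, the
$u^\perp$-coordinate is at least $\lambda$ on $D_+$ and at most $-\lambda$ on
$D_-$. So $\theta_t$ is at distance at least $\lambda$ from one of the
half-lines, and $\n{g_t(\theta_t)} = \lambda^\nu$ with conditional probability
at least $1/2$. The expected increment of $\n{S_t}^2$ is therefore at least
$\lambda^{2\nu}/2 - 3s\lambda^{1+\nu}$. Apply Lemma \ref{lem:stop} with
$\sigma = \lambda^\nu/2$ and $B = \lambda^{\nu-1}/12$, noting that
$\lambda^\nu \sqrt{T} = \lambda^{\nu-1} = T^{(1-\nu)/2}$.

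\paragraph{The claims in Remark \ref{rem:extra}.}
For the first, repeat part (b) with $\nu = \lambda = 1$ and $R = T^{1/4}$, but
include the sum of ripples only on an independent event of probability $R^{-2}$.
The same calculations give $\n{\E \nabla \ell(\theta)} \leq 2/R^3$ and
\eqref{eq:var}, so Lemma \ref{lem:stop} applies with $\sigma^2 = 1/(72R^2)$ and
$B = R/288$. For $j \geq 1$, every term in the $j$th derivative of a ripple is a
product of bounded factors, one of which is a derivative of $\chi$ or of
$z q_i$. That derivative of the ripple thus has norm at most $C_j z/r$, and
summing over ripples gives a bound depending only on $j$. For the second claim,
use $\ell = \epsilon q_i$ alone. By \eqref{eq:q_lower}, Lemma \ref{lem:stop}
applies with $\sigma^2 = 1/(2R^2)$ and $B = \infty$.

\subsection{Proof of Proposition \ref{prop:below}}
\label{app:below}

\paragraph{Part (a).}
A gradient step of size $1/\beta$ from $\theta$ lowers $\ell_t$ by at least
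$\n{g_t(\theta)}^2/(2\beta)$, so
\begin{equation}
\label{eq:self}
\n{g_t(\theta)}^2 \leq 2\beta \big( \ell_t(\theta) - \inf \ell_t \big).
\end{equation}
In particular $\n{g_t(0)} \leq \sqrt{2\beta\Delta}$, and
$\n{g_t(\theta_t)} \leq \sqrt{2\beta\Delta} + X_t \n{S_{t-1}}$. By induction,
each $S_t$ has a finite second moment. Let $w = -S_{t-1}/\beta$, and let $\E_t$
denote expectation over $X_t$, given the past and $\ell_t$. Since $\ell_t$ grows
at most quadratically, integration by parts gives the identity of \cite{ZC24},
\[
\E_t \big[ g_t(\theta_t)^\T w \big] =
\int_0^\infty e^{-x} \frac{d}{dx} \ell_t(xw) \, dx =
\E_t \ell_t(\theta_t) - \ell_t(0).
\]
Combining it with \eqref{eq:self},
\[
\E_t \n{S_t}^2 - \n{S_{t-1}}^2 =
-2\beta \big( \E_t \ell_t(\theta_t) - \ell_t(0) \big) + \E_t \n{g_t(\theta_t)}^2
\leq 2\beta \big( \ell_t(0) - \inf \ell_t \big) \leq 2\beta\Delta.
\]
Summing over $t$ proves the claim.

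\paragraph{Part (b).}
Choose a unit vector $v_t \perp S_{t-1}$ and a uniform random sign $\epsilon_t$,
and let
$\ell_t(\theta) = \frac{\beta}{2} (v_t^\T \theta - \epsilon_t \sqrt{2\Delta/\beta})^2$.
The gradient is orthogonal to $S_{t-1}$, so
$\n{S_T}^2 = \sum_{t=1}^T \n{g_t(\theta_t)}^2$. Averaging over $\epsilon_t$,
each term has expectation at least $2\beta\Delta$.

\paragraph{Part (c).}
Compute $\theta_t$ from the earlier losses, and let
$\ell_t(\theta) = \frac{\Delta}{2} \sin \big( \sqrt{2\beta/\Delta} \; e_1^\T (\theta - \theta_t) \big)$.
This loss has a $\beta$-Lipschitz gradient and a range of length $\Delta$, and
$g_t(\theta_t) = \sqrt{\beta\Delta/2} \; e_1$ for every $t$.

\end{document}
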